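# Counting Minimal Range Assignments in Ad-hoc Wireless Networks

Claude

*Autonomous unpublished manuscript*

Abstract—**We ask how many range assignments of an $n$-node wireless network with bidirectional links are minimal, in the sense that no node can lower its power without violating the connectivity constraint. We show that (1) a connected network has at most $27^n$ minimal assignments, even under asymmetric power requirements, while symmetric requirements with no ties always give between $2^{n-2}$ and $4^n$; (2) for $k\ge2$ and $n\ge 2k\log_2 k$, the worst-case number is $\Theta(k)^n$ for $k$-node-connectivity but only $\Theta(k/\log k)^n$ for $k$-edge-connectivity; (3) for arbitrary pairwise demands of at most $k$ disjoint paths, all minimal assignments can be listed in $O(k)^n$ time and polynomial space. The upper bounds hold for all power requirements, and the lower bounds in (2) use symmetric, non-geometric ones.**

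## INTRODUCTION

The topology of an ad hoc wireless network is set by the transmission powers of its nodes. Most work on choosing these powers minimizes their sum. The right objective, however, depends on batteries, traffic and hardware, and a power that one node saves is often paid for by another. It is therefore natural to look at all the undominated choices at once.

We use the model of Althaus et al. [1]. Let $V$ be a set of $n\ge2$ nodes, and let $p(u,v)\ge0$ be the power that $u$ requires to reach $v$. The requirements are *symmetric* if $p(u,v)=p(v,u)$ for all pairs, as when they are a fixed power of the distance. Unequal transmitters or receivers make them *asymmetric*. A *range assignment* $r:V\to R_+$ establishes the set of *links*

$$B(r)=\{uv \mid r(u)\ge p(u,v)\text{ and } r(v)\ge p(v,u)\}.$$

In [1], $r$ is feasible if $(V,B(r))$ is connected. We also consider *$k$-bounded demands*: each pair of nodes may demand up to $k$ edge-disjoint paths and up to $k$ internally node-disjoint paths. Steiner connectivity, $k$-edge-connectivity and $k$-node-connectivity are special cases.

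A feasible $r$ is *minimal* if no other feasible $r'$ satisfies $r'(v)\le r(v)$ for all $v$. Every nondecreasing objective is minimized at a minimal assignment. This leads to the following question, which to our knowledge has not been studied.

NUMBER OF MINIMAL RANGE ASSIGNMENTS: How many minimal range assignments can a network with $n$ nodes have?

Each node has at most $n$ useful power levels, which gives the bound $n^n$. For connectivity, counting spanning trees gives $n^{n-2}$. We show that the answer is only exponential for every fixed $k$, and we determine how its base grows with $k$. Below, $\log$ is to base 2 and all hidden constants are absolute.

- For connectivity there are at most $27^n$ minimal assignments. Under symmetric requirements there are fewer than $4^n$, and at least $2^{n-2}$ if distinct pairs have distinct requirements (Section II).
- For any $k$-bounded demands there are $O(k)^n$ minimal assignments (Section III-A). For $k$-edge-connectivity with $k\ge2$ there are $O(k/\log k)^n$ (Section III-B).
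- Both of these bounds are tight up to the constant in the base when $k\ge2$ and $n\ge2k\log k$, the first already for $k$-node-connectivity. The examples have symmetric, non-geometric requirements (Section III-C).
- For any $k$-bounded demands, the minimal assignments can be listed in $O(k)^n$ time and polynomial space (Section IV).

The best constants in the bases remain open, even for connectivity.

### A. Related Work

Althaus et al. [1] give a branch and cut algorithm and a $(5/3+\epsilon)$-approximation for minimum total power under symmetric requirements. Grandoni [2] improves the factor to $3/2+\epsilon$. Under asymmetric requirements the problem is as hard to approximate as set cover [1]. Approximation algorithms for higher connectivity appear in [3].

Bentert et al. [4] solve the symmetric problem exactly in $3^nn^{O(1)}$ time. For the related edge-cost objective, Agrawal et al. [5] find a cheapest $k$-edge-connected spanning subgraph in $2^{O(kn)}$ time, and a subexponential algorithm for weighted Steiner tree has recently been reported [6]. These algorithms find one optimum and do not bound the number of minimal assignments. We do not claim a faster algorithm for the total-power problem of [1].

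The closest results concern stable matchings. Knuth [7] asked how many stable matchings $m$ men and $m$ women can have. Karlin, Oveis Gharan, and Weber [8] proved the first bound of the form $C^m$. Palmer and Pálvölgyi [9] lowered the base by an entropy argument, and Kawarabayashi, Wada, and Yoneda [10] obtain $2.999^m$.

Stable matchings are a special case of minimal range assignments (Section II-B). Our bounds thus extend the theorem of [8], although they do not improve the best constants for matchings. The new difficulty is that a minimal assignment may establish $\Theta(n^2)$ links, with no prescribed degrees.

Lemma 1 below adapts the opposition of interests between two stable matchings [11]. The entropy calculation in Lemma 2 follows [9] and uses the random ordering of Radhakrishnan [12]. We also use two structural theorems [13], [14], stated where they are needed.

## I. ASSIGNMENTS WITH PRESCRIBED DEGREES

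In this section we restate the question combinatorially and show that few link sets can share a degree sequence.

Let every node $v$ list its incident edges by nondecreasing $p(v,\cdot)$, breaking ties by one fixed order of all edges. In a *prefix assignment* $x$, node $v$ *covers* the first $x(v)\ge0$ edges of its list. An edge covered by both ends is a link, and $B(x)$ is the set of links. If $x(v)>0$, the $x(v)$-th edge of the list is the *last edge* of $v$. Feasibility and minimality are defined as before.

Let $r_x(v)$ be the requirement of $v$ for its last edge, or $0$ if $x(v)=0$. Every minimal range assignment $r$ equals $r_x$ for some minimal prefix assignment $x$. Indeed, let each node cover all edges that it reaches under $r$, and lower the nodes greedily in a fixed order to get a minimal $x$. Then $r_x\le r$ and $B(r_x)\supseteq B(x)$, so $r_x=r$. It therefore suffices to count minimal prefix assignments.

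We will use two simple facts repeatedly.

(i) Decreasing $x(v)$ by one removes at most the last edge of $v$ from $B(x)$. Hence, if $x$ is minimal, every last edge is a link whose removal destroys feasibility.

(ii) A subset of $B(x)$ that contains the last edge of $v$ determines $x(v)$, since that edge is its latest member in the list of $v$.

The next two lemmas hold for lists on any simple graph.

*Lemma 1:* Let $x,y$ be prefix assignments, $P=\{v\mid y(v)>x(v)\}$ and $N=\{v\mid y(v)<x(v)\}$. Suppose every node of $P\cup N$ has the same degree in $B(x)$ and $B(y)$. Then every edge lying in exactly one of $B(x)$ and $B(y)$ joins $P$ to $N$.

*Proof:* Let $F^+=B(y)\setminus B(x)$ and $F^-=B(x)\setminus B(y)$. Each edge of $F^+$ has an end in $P$, and so has at most one end in $N$. Likewise, each edge of $F^-$ has an end in $N$ and at most one in $P$. Writing $d^\pm(S)$ for the sum of the $F^\pm$-degrees over $S$, we get

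$$|F^+|\le d^+(P)=d^-(P)\le|F^-|\le d^-(N)=d^+(N)\le|F^+|.$$

Equality holds throughout. Thus every edge of $F^-$ has an end in $P$, and every edge of $F^+$ has an end in $N$. ■

From now on let $\alpha=3.34$.

*Lemma 2:* Let $M$ be a set of edges within a set $S$ of $m$ nodes, let $Z\subseteq S$, and let $d$ be a function on $S\setminus Z$. Consider the prefix assignments $x$ in which every node of $Z$ covers its whole list and every $v\in S\setminus Z$ has degree $d(v)$ in $B(x)\cap M$. Over these assignments, $B(x)\cap M$ takes at most $\alpha^m$ values.

*Proof:* We first show that the neighbors of a node reveal comparisons with its value. We then expose the nodes in random order.

Restrict the lists and the assignments to the graph $(S,M)$. Lower each node outside $Z$ until its last edge is a link or its value is zero. This changes no link. It suffices to bound the resulting family $\mathcal F$, which we may assume nonempty. Lemma 1 applies to any two of its members.

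Fix a node $u$, and let $a_0<a_1<\dots<a_s$ be its values in $\mathcal F$. For $1\le i\le s$ let $uw_i$ be the $a_i$-th edge of its list. The nodes $w_i$ are distinct. We claim that, for $x\in\mathcal F$,

$$x(w_i)\ \text{ determines whether }\ x(u)\ge a_i. \qquad (1)$$

Suppose instead that $x,y\in\mathcal F$ satisfy $x(w_i)=y(w_i)$ and $x(u)<a_i\le y(u)$. Then $u\notin Z$. Choose $z\in\mathcal F$ with $z(u)=a_i$. We have $uw_i\in B(z)\setminus B(x)$ and $z(u)>x(u)$, so Lemma 1 gives $z(w_i)<x(w_i)=y(w_i)$. Both ends therefore cover $uw_i$ in $y$, and $uw_i\in B(y)\setminus B(x)$. Since $x(w_i)=y(w_i)$, this contradicts Lemma 1 and proves (1).

Choose $x$ uniformly from $\mathcal F$. Expose its values in the order of independent uniform times in $[0,1]$. Let $L_u$ be the number of values $a_h$ that agree with the comparisons (1) known before $u$ is exposed. The chain rule for entropy, averaged over the order, gives

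$$\ln|\mathcal F|\le\sum_{u\in S}E[\ln L_u].$$

Condition on $x$, with $x(u)=a_h$, and on the time $\gamma$ of $u$. Then $L_u-1$ is the total length of the initial runs of unexposed nodes in the two sequences $w_h,w_{h-1},\dots,w_1$ and $w_{h+1},\dots,w_s$. Each $w_i$ is already exposed independently with probability $\gamma$.

Extending both sequences indefinitely can only lengthen the runs. Hence $L_u$ is stochastically dominated by a variable $L$ with

$$\Pr[L=j]=\int_0^1 j\gamma^2(1-\gamma)^{j-1}\,d\gamma=\frac{2}{(j+1)(j+2)}.$$

It follows that $\Pr[L\ge j]=2/(j+1)$ and

$$E[\ln L]=\sum_{j\ge2}\frac{2}{j+1}\ln\frac{j}{j-1}.$$

The first three terms sum to less than $0.78$. Since $\ln\frac j{j-1}\le\frac12(\frac1{j-1}+\frac1j)$, the others sum to at most

$$\sum_{j\ge5}\left(\frac1{j^2-1}+\frac1{j(j+1)}\right)=0.425.$$

Thus $E[\ln L_u]<1.205<\ln\alpha$. ■

## II. CONNECTED NETWORKS

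In this section an assignment is feasible if its links connect $V$. By (i), every node of a minimal prefix assignment has a last edge, and that edge is a bridge of the link graph.

### A. Symmetric Requirements

*Theorem 1:* Under symmetric requirements there are at most $\binom{2n-3}{n-1}<4^n$ minimal range assignments. If distinct pairs have distinct requirements, there are at least $2^{n-2}$.

*Proof:* All lists agree with a single order of the edges. Given a minimal $x$, let $T$ be the spanning tree that Kruskal's algorithm selects from $B(x)$ in this order. It contains all bridges, so it determines $x$ by (ii).

We recover $T$ from its degrees. Scan all edges in order. Accept an edge if it closes no cycle and each end has fewer accepted edges than its degree in $T$. Suppose that the edges accepted so far are exactly the scanned edges of $T$. Then an end of the current edge is below its degree exactly when its last edge has not been passed, that is, when it covers the current edge. The rule thus makes the same decision as Kruskal's algorithm. The degrees are $n$ positive integers with sum $2n-2$, which gives the upper bound.

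For the lower bound, start with all nodes active. Repeatedly select the cheapest edge between active nodes and retire either one of its ends, setting the range of that end to the cost of the edge. When two nodes remain, retire both in this way. The selected edges have increasing costs and form a spanning tree of links.

There are no other links. Suppose that $uv$ is a link and that $u$ retires no later than $v$, at the edge $f$. Then $uv$ costs no more than $f$ and was available when $f$ was selected, so $uv=f$. Lowering any range now removes an edge of the tree, and the assignment is minimal.

There are $n-2$ binary choices. At the first step where two runs differ, the node retired in one run receives a strictly larger range in the other. The $2^{n-2}$ assignments are therefore distinct. ■

### B. Asymmetric Requirements

Without symmetry there is no common order to scan, and Lemma 2 takes its place.

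*Theorem 2:* Under arbitrary requirements there are at most $27^n$ minimal range assignments.

*Proof:* Let $x$ be minimal. Contracting the 2-edge-connected components of $B(x)$ gives a tree. Color this tree properly with two colors, and give each node the color of its component. If $M$ is the set of pairs with different colors, then $B(x)\cap M$ is exactly the set of bridges. By (ii), it determines $x$.

There are at most $2^n$ colorings. The degrees in $B(x)\cap M$ are positive and sum to at most $2n-2$, which leaves at most $\binom{2n-2}{n}<4^n$ degree sequences. By Lemma 2 with $Z=\emptyset$, the total is at most $(8\alpha)^n<27^n$. ■

**Remark.** Any exponential bound in Theorem 2 implies one for stable matchings. Given $m$ men and $m$ women with complete strict preferences, let $p(u,v)$ be the rank of $v$ in the list of $u$. Add a hub with requirement zero to and from every man, and set all other requirements to $m+1$.

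Given a stable matching, let the hub have range zero and let each person's range be the rank of his or her partner. As there is no blocking pair, the only links are the matching edges and the hub edges. Lowering any range isolates a woman. Distinct stable matchings thus give distinct minimal assignments on $2m+1$ nodes.

## III. FAULT-TOLERANT NETWORKS

In this section we determine how the base of the exponential grows with the required connectivity.

### A. Upper Bound for Arbitrary Demands

Call an edge of a graph *$k$-thin* if its ends are joined by at most $k$ internally node-disjoint paths, counting the edge itself. Call a prefix assignment $x$ *$k$-reduced* if every last edge is a $k$-thin link of $B(x)$.

*Theorem 3:* For $k\ge1$ and arbitrary power requirements, there are $O(k)^n$ $k$-reduced prefix assignments. Every prefix assignment that is minimal for some $k$-bounded demands is $k$-reduced.

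The proof rests on three lemmas. The first recovers the values on one side of a sparse bipartite link graph. The second iterates this across a partition of the nodes, and the third supplies the partition. An edge *crosses* a partition if its ends lie in different parts.

Recording the degrees on both sides of the bipartite graph would square the base. We avoid this by rounding the degrees on one side.

*Lemma 3:* Let $A,W$ be disjoint node sets and $R$ an integer, with $1\le|W|\le|A|=m\le R$. Consider the prefix assignments that have at most $R$ links between $A$ and $W$, and in which every node of $A$ has one of these links as its last edge. They have $O(R/m)^m$ distinct restrictions to $A$.

*Proof:* Let $D=\lceil R/m\rceil$. Raise each $w\in W$ one step at a time, until its number of links to $A$ is divisible by $D$ or it covers its whole list. Each $w$ gains at most $D-1<R/m$ links to $A$. So there are now at most $2R$ links between $A$ and $W$, and the values on $A$ are unchanged. Record the following data.

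- The set $Z$ of nodes in $W$ that cover their whole lists. There are at most $2^m$ choices.
- The degrees into $A$ of the nodes in $W\setminus Z$. After division by $D$ these are nonnegative integers with sum at most $2m$, so there are at most $\binom{3m}{m}\le8^m$ choices.
- The degrees into $W$ of the nodes in $A$. There are at most $\binom{2R+m}{m}\le(3eR/m)^m$ choices.

By Lemma 2, each record allows at most $\alpha^{2m}$ link sets between $A$ and $W$. By (ii), each link set determines the values on $A$. ■

*Lemma 4:* Fix $U\subseteq V$ and an integer $\rho\ge1$. Consider the prefix assignments for which some partition of $V$ is crossed by at most $\rho n$ links, and every node of $U$ has a crossing link as its last edge. They have $O(\rho)^n$ distinct restrictions to $U$.

*Proof:* The partition depends on the assignment, and we never record it. We recover the values in rounds, starting with $U_0=U$.

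While $U_i\ne\emptyset$, put $m_i=\lceil|U_i|/4\rceil$. Color each part red or blue, independently and uniformly. With probability $1/4$, a given node of $U_i$ is red and the other end of its last edge is blue. For some coloring we can therefore choose a set $A_i\subseteq U_i$ of $m_i$ such nodes. Let $W_i$ consist of the other ends of their last edges, and put $U_{i+1}=U_i\setminus A_i$.

The sets $A_i$ and $W_i$ are disjoint, and every link between them is crossing. There are at most $(en/m_i)^{2m_i}$ choices for the two sets. By Lemma 3, each choice allows $O(\rho n/m_i)^{m_i}$ restrictions to $A_i$. The numbers $m_i$ depend only on $|U|$ and sum to $|U|$, so the total is at most

$$O(\rho)^n\prod_i(n/m_i)^{3m_i}.$$

Finally, $m_i\ge s/4$ for each of the $m_i$ integers $s$ with $|U_{i+1}|<s\le|U_i|$. Hence

$$\prod_i(n/m_i)^{m_i}\le\prod_{s=1}^{n}\frac{4n}{s}\le(4e)^n,$$

and the lemma follows. ■

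*Lemma 5:* Every simple graph on $n$ nodes has a partition that is crossed by at most $kn$ edges, including all $k$-thin edges.

*Proof:* A *separation* is a pair $(S_1,S_2)$ with $S_1\cup S_2=V$ and no edge between $S_1\setminus S_2$ and $S_2\setminus S_1$. Its *order* is $|S_1\cap S_2|$. By Cygan et al. [13, Theorem 1.2], the graph has a rooted tree decomposition with two properties:

- adjacent bags share at most $k$ nodes;
- for every bag and every separation of order at most $k$, one of $S_1,S_2$ contains at most $k$ nodes of the bag.

Let $t(v)$ be the bag nearest the root that contains $v$. Call $v$ *light* if it has at most $k$ neighbors in $t(v)$. Make every light node a part by itself, and group the other nodes according to $t(v)$.

Let $uv$ be $k$-thin. By Menger's theorem, deleting $uv$ and a set $X$ of at most $k-1$ other nodes separates $u$ from $v$. Let $S$ be the resulting component of $u$. Then $(S\cup X\cup\{v\},\,V\setminus S)$ is a separation of order at most $k$. Its first side contains all neighbors of $u$. Its second side contains $v$ and all neighbors of $v$ except $u$. So in any bag containing both nodes, one of them has at most $k$ neighbors. If $t(u)=t(v)$, one end is therefore light. In every case $uv$ crosses the partition.

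It remains to count crossing edges. For any edge $uv$, one of $t(u),t(v)$ is an ancestor of the other. If $t(u)$ is strictly deeper, then $v$ lies in both $t(u)$ and its parent, and we charge the edge to $u$. If $t(u)=t(v)$, we charge a crossing edge to a light end.

A light node is charged only for neighbors in its own bag. Any other node is charged only for nodes that its bag shares with the parent bag. Each node is thus charged at most $k$ times. ■

*Proof of Theorem 3:* Fix $U=\{v\mid x(v)>0\}$, for which there are $2^n$ choices. If $x$ is $k$-reduced, Lemma 5 applied to $B(x)$ gives the hypothesis of Lemma 4 with $\rho=k$. This proves the bound.

Now let $x$ be minimal for $k$-bounded demands, and let $uv$ be a last edge. By (i), it is a link and some demand fails in $B(x)-uv$. By Menger's theorem, a set $X$ of fewer than $k$ nodes and edges separates the demanding pair in $B(x)-uv$ but not in $B(x)$. Then $X$ contains neither $u$ nor $v$, and it separates them in $B(x)-uv$. Hence $uv$ is $k$-thin. ■

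### B. Improved Upper Bound for Edge Connectivity

*Theorem 4:* For $k\ge2$ and arbitrary power requirements, there are $O(k/\log k)^n$ minimal range assignments for $k$-edge-connectivity.

*Proof:* Let $x$ be minimal. By (i), every last edge lies in a cut of exactly $k$ links, which is a minimum cut. Let $J$ be the set of nodes of degree $k$, and let $U$ be the set of nodes whose last edge has no end in $J$. Fix these two disjoint sets, in at most $3^n$ ways. We count the restrictions to $U$ and to $V\setminus U$ separately.

The last edge of a node in $U$ lies in a *nontrivial* minimum cut, that is, one with at least two nodes on each side. Lo, Schmidt, and Thorup [14, Theorem 2] prove that every connected simple graph has a partition with $O(n)$ crossing edges such that no nontrivial minimum cut splits a part. The last edges of $U$ cross this partition. By Lemma 4 with constant $\rho$, there are $O(1)^n$ restrictions to $U$.

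Let $M$ be the set of pairs with an end in $J$. By (ii), $B(x)\cap M$ determines the values on $V\setminus U$. Write $|J|=\theta n$. In $B(x)\cap M$ the nodes of $J$ have degree $k$, and the degrees of the others sum to at most $k\theta n$.

If $\theta$ is $0$ or $1$, there is only one degree sequence. Otherwise, since $z^{-z}<2$ for $0<z\le1$, the number of sequences is at most

$$\binom{k\theta n+(1-\theta)n}{(1-\theta)n}\le\left(\frac{e(1+k\theta)}{1-\theta}\right)^{(1-\theta)n}\le\left(2e\,(1+k\theta)^{1-\theta}\right)^n.$$

Using $\theta k^{-\theta}\le1/(e\ln k)$, we obtain

$$(1+k\theta)^{1-\theta}\le1+(k\theta)^{1-\theta}\le1+2k\,\theta k^{-\theta}\le1+\frac{k}{\ln k}.$$

By Lemma 2, each sequence allows at most $\alpha^n$ link sets. Multiplying the bounds proves the theorem. ■

### C. Matching Lower Bounds

The following theorem shows that the logarithmic gap between Theorems 3 and 4 is real.

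*Theorem 5:* Let $k\ge2$ and $n\ge2k\log k$. There are networks on $n$ nodes with symmetric requirements that have

(a) at least $\left(\frac{k}{2e}\right)^n$ minimal range assignments for $k$-node-connectivity;

(b) at least $\left(\frac{k}{32e\log k}\right)^n$ minimal range assignments for $k$-edge-connectivity.

*Proof:* In both constructions, unspecified requirements exceed all the ranges used. Since feasibility is monotone, it suffices to check minimality one node at a time.

(a) Let $g=\lfloor n/k\rfloor-1\ge1$. Form layers $V_0,\dots,V_g$ with $V_i=\{v_{i,1},\dots,v_{i,k}\}$. Requirements within a layer are zero. Each leftover node has requirement zero to all of $V_g$. For $i\ge1$, the requirement between $v_{i,j}$ and any node of $V_{i-1}$ is $ik+j$.

For each $i\ge1$ choose a bijection $\pi_i:V_{i-1}\to\{1,\dots,k\}$, and give $u\in V_{i-1}$ the range $ik+\pi_i(u)$. Give $v_{g,j}$ the range $gk+j$, and give the leftover nodes range zero. Then $u\in V_{i-1}$ is linked to $v_{i,j}$ exactly when $j\le\pi_i(u)$.

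Consecutive layers are cliques joined by a perfect matching. After fewer than $k$ nodes are deleted, an edge of each matching survives and each remaining leftover node keeps a neighbor in $V_g$. The graph is thus $k$-node-connected.

Suppose that $u\in V_{i-1}$, with $\pi_i(u)=j$, lowers its range. Then the $k-1$ nodes

$$\{v_{i,1},\dots,v_{i,j-1}\}\cup\{w\in V_{i-1}\mid\pi_i(w)>j\}$$

meet all links between the two layers, and so separate $u$ from $v_{i,j}$. If $v_{g,j}$ lowers its range, the other nodes of $V_g$ separate it from $V_{g-1}$. All these assignments are therefore minimal. Their number is

$$(k!)^g\ge(k!)^{n/k-2}\ge(k/e)^n\,k^{-2k}\ge\left(\frac{k}{2e}\right)^n.$$

(b) Let $h=\lceil\log k\rceil$ and $q=\lfloor k/h\rfloor$, so that $q\ge1$ and $q\ge k/(4\log k)$. Take $k+1$ *hubs* with pairwise requirement zero. Divide the other nodes into as many blocks as possible, each with $qh$ *servers* and $q$ *clients*.

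Servers and leftover nodes have requirement zero to all hubs. The $i$-th client of a block has requirement $i$ to every server of its block, and requirement zero to exactly $k-(q-i+1)h$ hubs.

In every block, give the $i$-th client and exactly $h$ servers the range $i$, for $i=1,\dots,q$. Give all other nodes range zero. The $i$-th client is then linked to $(q-i+1)h$ servers, so it has degree exactly $k$.

The graph arises from a clique on $k+1$ nodes by adding nodes with at least $k$ earlier neighbors, so it is $k$-edge-connected. Lowering any positive range removes a link at a client, so the assignment is minimal.

Each block offers $(qh)!/(h!)^q\ge(q/e)^{qh}$ choices. A block has at most $2k$ nodes, so the number of nodes that are not servers is at most

$$(k+1)+2k+\frac{n}{h+1}\le\frac{3n}{\log k}.$$

As $q\le k$, the number of assignments is at least $e^{-n}q^{\,n-3n/\log k}\ge(q/(8e))^n$, which proves (b). ■

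**Remark.** Construction (a) uses the familiar fact that, when agents rank houses identically, every allocation is Pareto optimal (see [15]). With only two layers and no edges inside them, it gives $(n/2)!$ minimal assignments for the constraint that $B(r)$ contain a perfect matching. So Theorem 2 does not follow merely from connectivity having a certificate with few edges.

## IV. LISTING THE MINIMAL ASSIGNMENTS

In this section we turn the bound of Theorem 3 into an algorithm, using the reverse search method of Avis and Fukuda [16]. We count a comparison of two requirements as one step.

*Theorem 6:* For arbitrary power requirements and any $k$-bounded demands, all minimal range assignments can be listed deterministically in $O(k)^n$ time and polynomial space.

*Proof:* We arrange the $k$-reduced assignments in a tree rooted at $x=0$. Given a $k$-reduced $x\ne0$, let $u$ be the first node with $x(u)>0$, and let $uv$ be its last edge. Decrease $x(u)$ by one. Then, while some node has a last edge that is not a $k$-thin link, decrease the first such node by one. The result is $k$-reduced, and we call it the *parent* of $x$. It can be computed in polynomial time by maximum flow.

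We claim that the parent differs from $x$ at most at $u$ and $v$. The first step removes only $uv$, and later steps never remove a link that is currently $k$-thin. A $k$-thin link stays $k$-thin when other links are removed. So the last edge of every node other than $u$ and $v$ remains a $k$-thin link throughout, and that node is never decreased.

The children of an assignment can thus be found by testing the $O(n^4)$ ways of changing at most two values. The tree has depth at most $n^2$. Depth-first search traverses it in polynomial space, with polynomial time per assignment. By Theorem 3, the tree has $O(k)^n$ assignments and contains all the minimal ones.

At each $x$ we test whether $r_x$ is feasible and minimal, again by maximum flow. If it is, we output it provided that $x$ is the assignment obtained from $r_x$ by the greedy lowering of Section I. Every minimal range assignment is then output exactly once. ■

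**Remark.** Theorem 6 minimizes any nondecreasing function of the ranges, under any $k$-bounded demands, with $O(k)^n$ evaluations of the function. By Theorem 5(a), its listing time is optimal up to the constant in the base when $k\ge2$ and $n\ge2k\log k$.
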